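\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\real}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\ii}{^{[i]}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sgn}{\operatorname{sgn}}

\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{remark}{\bf Remark}[section]
\newtheorem{corollary}{\bf Corollary}[section]
\newtheorem{proposition}{\bf Proposition}[section]
\newtheorem{assumption}{\bf Assumption}[section]

\begin{document}

\title{Exact step-size conditions for the distributed penalty primal-dual subgradient algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The distributed penalty primal-dual subgradient algorithm of Zhu and Mart\'inez minimizes a sum of convex functions under inequality and equality constraints, with multipliers that are never projected. We determine the vanishing, non-summable step-sizes $\alpha(k)$ for which it brings the agents to consensus and to the optimal set. Let $Q(k)=\sum_{j<k}\alpha(j)^2$. The algorithm succeeds on all problems satisfying Slater's condition, from all initial states, if and only if $Q(k)=o(\log(1/\alpha(k)))$. For non-increasing step-sizes used from a late enough index, the exact condition is $\alpha(k)e^{\sigma^2Q(k)/2}\to0$ on problems whose equality matrix has norm at most $\sigma>0$, and $\alpha(k)Q(k)\to0$ on problems without equality constraints. In this sense the steps $c/\sqrt{k}$ work in the first case exactly when $c\sigma<1$, and the steps $ck^{-p}$ work in the second exactly when $p>1/3$. The results hold on time-varying networks and allow different local constraint sets.
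\end{abstract}

\section{Introduction}

Agents that solve a constrained convex program by a primal-dual method rarely know how large the optimal multipliers are. The distributed penalty primal-dual subgradient algorithm (DPPDS, for short) of Zhu and Mart\'inez~\cite{ZM} needs no such knowledge. Each agent takes subgradient steps on an $\ell_1$ penalty function and raises each penalty weight in proportion to the violation that it observes. The network average of the weights can only increase.

This creates a feedback loop. A large weight makes the primal step overshoot, the overshoot is recorded as a violation, and the violation raises the weight. In~\cite{ZM} the possible growth of the weights is handled by a special assumption. With $s(k):=\sum_{j=0}^k\alpha(j)$, the step-sizes must be non-summable, square summable, and satisfy
\begin{equation}\label{eq:ZM}
\alpha(k+1)s(k)\to0,\quad \sum_k\alpha(k+1)^2s(k)<\infty,\quad \sum_k\alpha(k+1)^2s(k)^2<\infty.
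\end{equation}
For steps of order $k^{-p}$ this means $3/4<p\le1$. We ask how fast the weights really grow, and exactly which step-sizes keep the loop stable.

\emph{Literature Review.} The DPPDS algorithm combines the saddle-point methods of~\cite{AHU,NOsaddle} with the consensus-based subgradient methods of~\cite{NO,NOP}. For the latter, square summability was later removed in~\cite{WR,LQX}. Those arguments use bounded subgradients, which the DPPDS algorithm need not have. Work on functional constraints has mostly controlled the multipliers by changing the iteration. They are projected onto a compact set in~\cite{CNS} and in the first algorithm of~\cite{ZM}. They are damped by a quadratic regularizer in~\cite{YHX,BL}, which permits steps of order $k^{-1/2}$ with guarantees for averaged iterates. The centralized method of~\cite{MT} uses weighted dual averages. In~\cite{TZWA}, a smooth penalty has a prescribed weight $\kappa(k)\to\infty$, subject to $\sum_k\alpha(k)^2\kappa(k)^3<\infty$ among other conditions. All of these are sufficient conditions. For the DPPDS algorithm itself we know of no necessary condition and of no improvement on~\eqref{eq:ZM}.

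\emph{Statement of Contributions.} We give necessary and sufficient conditions in terms of $Q(k):=\sum_{j<k}\alpha(j)^2$. Theorem~\ref{th:all} treats all problems and all initial states. It also shows that~\eqref{eq:ZM} can be deleted from the convergence theorem of~\cite{ZM}, and that the multipliers then converge too. Theorem~\ref{th:sigma} finds the exact dependence on the equality matrix. Theorem~\ref{th:ineq} shows that without equality constraints the worst-case growth of the multipliers is linear in $Q$ instead of exponential. We allow equality constraints together with different local constraint sets, a combination that~\cite{ZM} does not cover.

The sharp thresholds need a new estimate. The usual analysis by squared distances pays $\alpha^2\|w\|^2$ per step, where $w$ is the multiplier, and so asks for $\alpha\|w\|^2\to0$. We prove that $\alpha\|w\|\to0$ is enough. To do so, we perturb the squared distance into a convex function that does not register short jumps across the constraint hyperplanes. We borrow this function from Graf's work on many-body quantum scattering~\cite{Graf}; see also~\cite{DG}.

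\section{Problem formulation and assumptions}

\subsection{Problem formulation}

The agents $i\in V:=\{1,\dots,N\}$ wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\real^n} f(x):=\sum_{i=1}^Nf\ii(x),\quad{\rm s.t.}\quad g(x)\le0,\quad h(x)=0,\quad x\in X:=\cap_{i=1}^NX\ii.
\end{equation}
The functions $f\ii$ and $g_1,\dots,g_m$ are finite and convex on $\real^n$, and the sets $X\ii$ are compact and convex. The map $h(x)=Ax-b$ has components $h_\ell(x)=\langle A_\ell,x\rangle-b_\ell$, $1\le\ell\le\nu$. We allow $m=0$ and $\nu=0$. The optimal value is $p^*$ and the optimal set is $X^*$.

\begin{assumption}[Slater's condition]\label{as:slater}
The sets $X\ii$ have the same affine hull, and some $\bar x$ in the relative interior of all of them satisfies $g(\bar x)<0$ and $h(\bar x)=0$.
\end{assumption}

For identical sets this is equivalent to the condition in~\cite{ZM}: take a suitable convex combination of the two points required there.

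\subsection{Network model}

At time $k$, agent $i$ gives weight $a^i_j(k)\ge0$ to agent $j$. We fix an arbitrary network of the kind used in~\cite{ZM}.

\begin{assumption}[Network]\label{as:net}
Each matrix $[a^i_j(k)]$ is doubly stochastic and has a positive diagonal. The positive weights are bounded away from zero uniformly in $k$. For some $B$, the edges that have positive weight during any $B$ consecutive times form a strongly connected graph.
\end{assumption}

\subsection{The algorithm}

Let $\phi(x):=([g(x)]^+,|h(x)|)\in\real^{m+\nu}_{\ge0}$, with both operations taken by components. Agent $i$ holds $x\ii(k)\in X\ii$ and a multiplier $w\ii(k)\in\real^{m+\nu}_{\ge0}$. The DPPDS iteration is
\begin{align}
v\ii(k)&=\sum_ja^i_j(k)x^{[j]}(k),\qquad u\ii(k)=\sum_ja^i_j(k)w^{[j]}(k),\nonumber\\
S\ii(k)&=\DD f\ii(v\ii(k))+\sum_{\ell=1}^{m+\nu}u\ii_\ell(k)\,\DD\phi_\ell(v\ii(k)),\label{eq:S}\\
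x\ii(k+1)&=P_{X\ii}[v\ii(k)-\alpha(k)S\ii(k)],\nonumber\\
w\ii(k+1)&=u\ii(k)+\alpha(k)\phi(v\ii(k)).\nonumber
\end{align}
Here $\DD$ denotes any subgradient and $P$ is the Euclidean projection. We omit the estimate of $p^*$ maintained in~\cite{ZM}, since it does not enter these equations.

\begin{assumption}[Diminishing step-sizes]\label{as:step}
$\alpha(k)>0$, $\alpha(k)\to0$ and $\sum_k\alpha(k)=\infty$.
\end{assumption}

Assumptions~\ref{as:slater}--\ref{as:step} are in force throughout.

\subsection{Notions and notation}

A \emph{run} is a solution of the iteration on $k\ge k_0$, for some starting time $k_0\ge0$, initial state and choice of subgradients. It is \emph{successful} if
\[
D(k):=\min_{y\in X^*}\sum_{i=1}^N\|x\ii(k)-y\|^2\longrightarrow0 .
\]

\begin{definition}[Admissible step-sizes]
The sequence $\{\alpha(k)\}$ is \emph{admissible} for a class of problems if every run on every problem of the class is successful. It is \emph{eventually admissible} if, for every problem of the class and every $\Lambda>0$, there is $k_1$ such that all runs with $k_0\ge k_1$ and $\max_i\|w\ii(k_0)\|\le\Lambda$ are successful.
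\end{definition}

The second notion describes the common practice of using steps such as $c(k+k_0)^{-p}$ with a large offset $k_0$. Let $\PP$ be the class of all problems~\eqref{eq:problem}, of any dimension, that satisfy Assumption~\ref{as:slater}. For $\sigma>0$, the subclass $\PP_\sigma$ is defined by $\|A\|\le\sigma$ in the spectral norm. The subclass $\PP_0\subset\PP_\sigma$ has no equality constraints.

The network averages of $x\ii$ and $w\ii$ are $\hat x$ and $\hat w$. The convex hull of $\cup_iX\ii$ is $K$, and $L>0$ bounds the subgradients of all $f\ii$ on $K$. A run is \emph{synchronized} if $v\ii(k)=\hat x(k)$ and $u\ii(k)=\hat w(k)$ for all $i$ and $k$. With weights $1/N$, every run is synchronized. On any network, a run is synchronized if the agents have identical data, initial states and subgradient choices. We set $\sgn 0:=1$.

\section{Case (i): equality constraints allowed}

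The feedback loop is already visible for one agent with $f=0$ and $h(x)=\sigma x$ on an interval. While the projection is inactive, the updates $x_+=x-\alpha\sigma w\sgn x$ and $w_+=w+\alpha\sigma|x|$ give
\[
x_+^2+w_+^2=(1+\sigma^2\alpha^2)(x^2+w^2).
\]
This is the familiar expansion factor of explicit descent-ascent on a bilinear function. Here the gain accumulates in $w$, while $x$ makes jumps of length $\alpha\sigma w$. The next two theorems show that this example decides the general case.

\begin{theorem}[Admissible step-sizes for all problems]\label{th:all}
(a) The sequence $\{\alpha(k)\}$ is admissible for $\PP$ if and only if
\begin{equation}\label{eq:log}
\lim_{k\to\infty}\frac{Q(k)}{\log(1/\alpha(k))}=0 .
\end{equation}
(b) The multipliers are bounded in every run on every problem of $\PP$ if and only if $\sum_k\alpha(k)^2<\infty$. In that case, in each run, all pairs $(x\ii(k),w\ii(k))$ converge to one limit $(\tilde x,\tilde w)$. It satisfies $\tilde x\in X^*$ and is a saddle point of $\HH(x,w):=f(x)+N\langle w,\phi(x)\rangle$ over $X\times\real^{m+\nu}_{\ge0}$.
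\end{theorem}

No monotonicity is assumed here. Condition~\eqref{eq:log} holds for all square summable steps and for all steps that are $o(k^{-1/2})$. It fails for $c/\sqrt{k+1}$, whatever $c>0$.

\begin{theorem}[Exact dependence on the equality matrix]\label{th:sigma}
Let $\sigma>0$. A non-increasing sequence $\{\alpha(k)\}$ is eventually admissible for $\PP_\sigma$ if and only if
\begin{equation}\label{eq:sigma}
\lim_{k\to\infty}\alpha(k)\,e^{\sigma^2Q(k)/2}=0 .
\end{equation}
The runs that start late enough then satisfy $\|w\ii(k)\|=O(e^{\sigma^2Q(k)/2})$.
\end{theorem}

The network, the objective, the inequality constraints and the local sets do not appear in~\eqref{eq:sigma}. Necessity comes from the next statement, which applies to every objective with interior solutions.

\begin{proposition}[Growth forced by one equality]\label{pr:lower}
Let $m=0$, $\nu=1$, $\|A\|=\sigma>0$ and $X^*\subset\operatorname{int}X$. Consider a synchronized run with $\hat w(k_0)\ge3L/\sigma$ that uses $\DD|h|(x)=\sgn(h(x))A_1$. If it is successful, then~\eqref{eq:sigma} holds and $\liminf_k\hat w(k)e^{-\sigma^2Q(k)/2}>0$.
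\end{proposition}

\section{Case (ii): inequality constraints only}

Without equality constraints, a penalty step can land inside the feasible set, where the multipliers stop growing. Penalty steps then become rarer as they become longer. This weakens the feedback, but near a corner of the feasible set it does not remove it.

\begin{theorem}[Admissible step-sizes without equalities]\label{th:ineq}
Let $\{\alpha(k)\}$ be non-increasing.

(a) It is eventually admissible for $\PP_0$ if and only if
\begin{equation}\label{eq:third}
\lim_{k\to\infty}\alpha(k)Q(k)=0 .
\end{equation}
The runs that start late enough then satisfy $\|w\ii(k)\|=O(1+Q(k))$.

(b) It is admissible for $\PP_0$ if and only if~\eqref{eq:third} holds and $\liminf_{k}\alpha(k)s(k)=0$.
\end{theorem}

\begin{remark}
The partial sums $s(k)$ of~\eqref{eq:ZM} thus have a real role. Given~\eqref{eq:third}, they decide whether every run escapes from an initial phase of large oscillations.
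\end{remark}

\section{Convergence analysis}

We first show that a run succeeds once its subgradient steps shrink to zero. We then bound the multipliers from above and from below, and deduce the theorems.

All primal estimates lie in the common affine hull of the sets $X\ii$. Replacing each subgradient by its component parallel to this hull leaves a run unchanged. It becomes a run for the restricted problem, whose equality matrix has no larger norm. A hull of dimension zero is trivial, so we may assume that the hull is $\real^n$. Fix $r>0$ such that the closed ball of radius $2r$ about $\bar x$ lies in $X\cap\{g\le0\}$.

The letter $C$ denotes positive constants that depend only on the problem, the network and $\sigma$. They do not depend on the run, on times, or on the parameter $\epsilon$ below. We drop the argument $k$ where possible.

Split $S\ii=S_f\ii+S_g\ii+S_h\ii$ into the contributions of $f\ii$, $[g]^+$ and $|h|$. Put $z\ii:=v\ii-\alpha S\ii$ and $e\ii:=z\ii-x\ii(k+1)$, and define
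\[
T(k):=\alpha\sum_i\|S\ii\|,\qquad \pi(k):=\sum_i\|e\ii\|,\qquad J(k):=\pi(k)+\alpha\sum_i\|S_g\ii\| .
\]
For $y\in X$ with $g(y)\le0$, the subgradient and projection inequalities give
\begin{equation}\label{eq:signs}
\langle S_g\ii,v\ii-y\rangle\ge\sum_{\ell\le m}u\ii_\ell\phi_\ell(v\ii)\ge0,\qquad \langle e\ii,x\ii(k+1)-y\rangle\ge0 .
\end{equation}

Under Slater's condition there are $\mu^*\ge0$ and $\lambda^*$ with $f+\langle\mu^*,g\rangle+\langle\lambda^*,h\rangle\ge p^*$ on $X$ \cite[Prop.~5.3.5]{Bert}. Fix $M>0$ such that $NM$ exceeds the absolute values of their components. Then
\[
F(x):=f(x)+NM\|\phi(x)\|_1-p^*
\]
is non-negative on $X$, and its zeros in $X$ are exactly $X^*$. Let $\check x(k):=P_X[\hat x(k)]$ and $\Delta(k):=\max_i\|x\ii(k)-\check x(k)\|$. Since $\|v\ii-\check x\|\le\Delta$ and all functions are Lipschitz on $K$,
\begin{equation}\label{eq:exact}
\sum_i\big(f\ii(v\ii)+M\|\phi(v\ii)\|_1\big)-p^*\ge F(\check x)-C\Delta .
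\end{equation}

\begin{lemma}[Disagreement]\label{le:dis}
There is $\beta\in(0,1)$ such that, for $k\ge t\ge k_0$,
\begin{equation}\label{eq:dis}
\Delta(k)\le C\beta^{k-t}+C\sum_{j=t}^{k-1}\beta^{k-j}\big(T(j)+\pi(j)\big).
\end{equation}
Moreover, $w\ii(k)-\hat w(k)\to0$ and $u\ii(k)-\hat w(k)\to0$.
\end{lemma}

\begin{IEEEproof}
Proposition~\ref{pr:cons} in the Appendix gives~\eqref{eq:dis} with $d:=\max_i\|x\ii-\hat x\|$ in place of $\Delta$. We compare the two as in~\cite{NOP}. If $d=0$, then $\Delta=0$. Otherwise, for each $i$, the point $(2r\hat x+d\bar x)/(2r+d)$ is a convex combination of $x\ii$ and $\bar x+(2r/d)(\hat x-x\ii)$. Both belong to $X\ii$, so the point lies in $X$. Its distance from $\hat x$ is at most $Cd$, and hence $\Delta\le Cd$. The last assertion follows from the same proposition, because $\alpha\phi(v\ii)\to0$.
\end{IEEEproof}

\subsection{Runs with vanishing subgradient steps}

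The next lemma is Graf's construction~\cite{Graf,DG}, applied to the hyperplanes $\{h_\ell=0\}$. We prove the properties that we need.

\begin{lemma}[A flattened squared distance]\label{le:graf}
For each $\epsilon>0$ there are $\delta\in(0,\epsilon]$, a function $\omega:\real^n\to[0,\epsilon^2]$ and a map $R:\real^n\to\real^n$ with $\|R(x)-x\|\le\epsilon$, such that the following hold.

(a) If $h(y)=0$, then $U_y(x):=\|x-y\|^2+\omega(x)$ is convex, and $2(R(x)-y)$ is a subgradient of $U_y$ at $x$.

(b) If $\|v-x\|\le\delta$ and $h_\ell(R(x))\ne0$, then $h_\ell(v)\,h_\ell(R(x))>0$.
\end{lemma}

\begin{IEEEproof}
Call the sets $Z=\{x: h_\ell(x)=0\text{ for }\ell\in I\}$, $I\subset\{1,\dots,\nu\}$, \emph{flats}. The whole space is a flat, and every flat contains $\{h=0\}\neq\emptyset$. Let $d(Z)$ be the codimension of $Z$. If $h_\ell$ does not vanish identically on $Z$, then $Z':=Z\cap\{h_\ell=0\}$ is a flat of codimension $d(Z)+1$. As there are finitely many flats, some $\eta\in(0,1]$ satisfies
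\[
|h_\ell(x)|\ge\eta\|A_\ell\|\dist(x,Z')\qquad(x\in Z)
\]
for all such pairs $(Z,\ell)$. Set $\epsilon_0:=0$, $\epsilon_d:=\epsilon(\eta/4)^{n-d}$ for $1\le d\le n$, and $\delta:=\eta\epsilon_1/4$. Define
\[
\omega(x):=\max_Z\{\epsilon_{d(Z)}^2-\dist(x,Z)^2\},\qquad R(x):=P_Z[x]\ \text{ for a maximizing flat }Z .
\]
The flat $\real^n$ shows that $\omega\ge0$. Hence $\|R(x)-x\|\le\epsilon_{d(Z)}\le\epsilon$.

(a) Every flat contains $y$. By Pythagoras' theorem, $U_y(x)=\max_Z\{\|P_Z[x]-y\|^2+\epsilon_{d(Z)}^2\}$. This is a maximum of convex quadratics, and $2(R(x)-y)$ is the gradient of an active one.

(b) Let $Z$ be the flat chosen at $x$ and $d:=d(Z)$. Since $h_\ell(R(x))\ne0$, the flat $Z'$ is defined. Maximality of $Z$ gives
\[
\dist(R(x),Z')^2=\dist(x,Z')^2-\dist(x,Z)^2\ge\epsilon_{d+1}^2-\epsilon_d^2\ge\tfrac{15}{16}\epsilon_{d+1}^2 .
\]
Thus $|h_\ell(R(x))|\ge\frac34\eta\|A_\ell\|\epsilon_{d+1}$. On the other hand, $\|v-R(x)\|\le\delta+\epsilon_d\le\frac12\eta\epsilon_{d+1}$. So $|h_\ell(v)-h_\ell(R(x))|<|h_\ell(R(x))|$.
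\end{IEEEproof}

Write $\UU_y(k):=\sum_iU_y(x\ii(k))$. In the following relation, the equality multipliers produce no error term.

\begin{lemma}[Basic iteration relation]\label{le:basic}
Let $\epsilon,\delta,R$ be as in Lemma~\ref{le:graf}. If $h(y)=0$ and $T(k)\le\delta$, then
\begin{align}
\UU_y(k+1)\le{}&\UU_y(k)+4\epsilon(NL\alpha+J)-2\sum_i\langle e\ii,x\ii(k+1)-y\rangle\nonumber\\
&-2\alpha\sum_i\Big(\langle S_f\ii+S_g\ii,v\ii-y\rangle+\sum_{\ell=1}^\nu u\ii_{m+\ell}\,|h_\ell(R(z\ii))|\Big).\label{eq:basic}
\end{align}
\end{lemma}

\begin{IEEEproof}
Use the subgradient inequality for $U_y$ at $z\ii$ and at $x\ii(k+1)$. Adding the two gives
\[
U_y(x\ii(k+1))\le U_y(v\ii)-2\alpha\langle S\ii,R(z\ii)-y\rangle-2\langle e\ii,R(x\ii(k+1))-y\rangle .
\]
We have $S_h\ii=\sum_\ell u\ii_{m+\ell}\varsigma_\ell A_\ell$, where $\varsigma_\ell=\sgn h_\ell(v\ii)$ whenever $h_\ell(v\ii)\neq0$. Since $\|v\ii-z\ii\|\le\delta$, Lemma~\ref{le:graf}(b) yields
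\[
\langle S_h\ii,R(z\ii)-y\rangle=\sum_\ell u\ii_{m+\ell}\,\varsigma_\ell\, h_\ell(R(z\ii))=\sum_\ell u\ii_{m+\ell}|h_\ell(R(z\ii))| .
\]
In the other terms, replace $R(z\ii)$ by $v\ii$ and $R(x\ii(k+1))$ by $x\ii(k+1)$. Each point moves by at most $2\epsilon$. Finally, sum over $i$. Convexity and double stochasticity give $\sum_iU_y(v\ii)\le\UU_y(k)$.
\end{IEEEproof}

However large the multipliers are, the inequality constraints and the projections move the agents by only $O(\alpha)$ per step on average.

\begin{lemma}[Displacement caused by the constraints]\label{le:react}
There are $\delta_0>0$, depending only on the problem, and numbers $\Psi(k)\in[0,C]$ such that $T(k)\le\delta_0$ implies
\begin{equation}\label{eq:react}
J(k)\le C\alpha(k)+\Psi(k)-\Psi(k+1).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $y$ in~\eqref{eq:signs} range over the ball of radius $2r$ about $\bar x$. This gives $\langle S_g\ii,v\ii-\bar x\rangle\ge2r\|S_g\ii\|$ and $\langle e\ii,x\ii(k+1)-\bar x\rangle\ge2r\|e\ii\|$. Take $\epsilon=r/2$ and $y=\bar x$ in~\eqref{eq:basic}, and let $\delta_0$ be the corresponding $\delta$. Then $\UU_{\bar x}(k+1)\le\UU_{\bar x}(k)+C\alpha-2rJ$. Set $\Psi:=\UU_{\bar x}/(2r)$.
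\end{IEEEproof}

\begin{proposition}[Vanishing steps imply success]\label{pr:key}
A run with $T(k)\to0$ is successful.
\end{proposition}

\begin{IEEEproof}
\textbf{Claim 1:} The sequence $\chi(k):=\alpha\sum_{i,\ell}[M-u\ii_\ell]^+\phi_\ell(v\ii)$ is summable.

For each $\ell$ we have $\hat w_\ell(k+1)-\hat w_\ell(k)=\frac{\alpha}{N}\sum_i\phi_\ell(v\ii)\ge0$. If $\hat w_\ell$ is bounded, these increments are summable. Otherwise $u\ii_\ell\to\infty$ for all $i$ by Lemma~\ref{le:dis}, and the terms with index $\ell$ eventually vanish.

\textbf{Claim 2:} Put $G(k):=F(\check x(k))+\Delta(k)$. There is $C_1$ such that, for every $\epsilon\in(0,1]$, some $t_\epsilon$ satisfies
\begin{equation}\label{eq:claim}
D(k)\le D(t)+C_1\epsilon+\sum_{j=t}^{k-1}\alpha(j)\big(C_1\epsilon-2G(j)\big)\qquad(k\ge t\ge t_\epsilon).
\end{equation}

Take $\delta$ from Lemma~\ref{le:graf}. Choose $t_\epsilon$ so that $\sum_{j\ge t_\epsilon}\chi(j)\le\epsilon$, and so that $\alpha(j)\le\epsilon$ and $T(j)\le\min\{\delta,\delta_0\}\le\epsilon$ for $j\ge t_\epsilon$. Let $y\in X^*$ attain $D(t)$. In~\eqref{eq:basic}, use the subgradient inequality for $f\ii$, the relations~\eqref{eq:signs}, and
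\[
u\ii_{m+\ell}|h_\ell(R(z\ii))|\ge\min\{u\ii_{m+\ell},M\}\,|h_\ell(v\ii)|-2M\|A\|\epsilon .
\]
Since $u\ge\min\{u,M\}=M-[M-u]^+$, inequality~\eqref{eq:exact} gives, for $j\ge t$,
\begin{equation}\label{eq:onestep}
\UU_y(j+1)\le\UU_y(j)-2\alpha(j)G(j)+C\alpha(j)\Delta(j)+C\epsilon\big(\alpha(j)+J(j)\big)+2\chi(j).
\end{equation}
Let $\Sigma:=\sum_{j=t}^{k-1}\alpha(j)$. By~\eqref{eq:react}, $\sum_{j=t}^{k-1}J(j)\le C(1+\Sigma)$. By~\eqref{eq:dis} and the bounds $\alpha,T\le\epsilon$ and $\pi\le J$,
\[
\sum_{j=t}^{k-1}\alpha(j)\Delta(j)\le C\epsilon+C\epsilon\Sigma+C\epsilon\sum_{j=t}^{k-1}J(j)\le C\epsilon(1+\Sigma).
\]
Now sum~\eqref{eq:onestep}, and use $D(k)\le\UU_y(k)$ and $\UU_y(t)\le D(t)+N\epsilon^2$. This proves~\eqref{eq:claim}.

\textbf{Claim 3:} $D(k)\to0$.

This step is the classical argument for diminishing step-sizes. Both $G$ and $D$ are continuous functions of the primal state, which lies in the compact set $\prod_iX\ii$. Also $G\ge0$, and $G=0$ implies $D=0$. So for each $\eta>0$ there is $\gamma>0$ such that $D\ge\eta$ implies $G\ge\gamma$. Choose $\epsilon$ with $C_1\epsilon\le\min\{\gamma,\eta\}$. Every index with $D(j)\ge\eta$ then contributes at most $-\gamma\alpha(j)$ to~\eqref{eq:claim}. As $\sum_j\alpha(j)=\infty$, some $t_1\ge t_\epsilon$ has $D(t_1)<\eta$. For $k>t_1$, let $t$ be the last index in $[t_1,k)$ with $D(t)<\eta$. Then~\eqref{eq:claim} gives $D(k)\le\eta+\eta+\eta\alpha(t)\le3\eta$.
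\end{IEEEproof}

\subsection{Upper bounds on the multipliers}

Fix $x^*\in X^*$, put $w^*:=(M,\dots,M)$, and define
\[
W(k):=\Big(1+\sum_i\|x\ii(k)-x^*\|^2+\sum_i\|w\ii(k)-w^*\|^2\Big)^{1/2}.
\]
Up to constant factors, $W(k)$ equals $1+\sum_i\|w\ii(k)\|_1$. The latter is non-decreasing, with increments at most $C\alpha(k)$. Therefore
\begin{equation}\label{eq:W}
T(k)\le C\alpha(k)W(k),\qquad W(j)\le CW(k)\ \ (j\le k),\qquad W(k)\le C\big(W(k_0)+s(k)\big).
\end{equation}
For $y\in X$, the projection and subgradient inequalities give
\begin{align}
\|x\ii(k+1)-y\|^2\le{}&\|v\ii-y\|^2+\alpha^2\|S\ii\|^2-\|e\ii\|^2\nonumber\\
&-2\alpha\big(f\ii(v\ii)-f\ii(y)+\langle u\ii,\phi(v\ii)-\phi(y)\rangle\big).\label{eq:primal}
\end{align}
The dual update gives
\[
\|w\ii(k+1)-w^*\|^2\le\|u\ii-w^*\|^2+2\alpha\langle u\ii-w^*,\phi(v\ii)\rangle+C\alpha^2 .
\]
Add the two with $y=x^*$. The terms $\langle u\ii,\phi(v\ii)\rangle$ cancel. Summing over $i$, and using double stochasticity and~\eqref{eq:exact}, we obtain
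\begin{equation}\label{eq:energy}
W(k+1)^2\le W(k)^2+\alpha^2\sum_i\|S\ii\|^2+C\alpha^2+C\alpha\Delta-\pi^2/N .
\end{equation}

\begin{lemma}[Growth under arbitrary step-sizes]\label{le:crude}
Every run satisfies $W(k)\le CW(k_0)e^{CQ(k)}$. If $Q$ is bounded, then also $\sum_k\Delta(k)^2<\infty$.
\end{lemma}

\begin{IEEEproof}
Let all sums run over $k_0\le j<k$. Young's convolution inequality, applied to~\eqref{eq:dis}, gives $\sum\Delta^2\le C+C\sum(\alpha^2W^2+\pi^2)$. In~\eqref{eq:energy}, use $C\alpha\Delta\le\eta\Delta^2+C^2\alpha^2/(4\eta)$. For a small constant $\eta$, summation yields
\[
W(k)^2+\frac1{2N}\sum\pi^2\le CW(k_0)^2+C\sum\alpha^2W^2 .
\]
The discrete Gronwall inequality proves the first assertion. If $Q$ is bounded, then so are $W$ and $\sum\pi^2$, and hence so is $\sum\Delta^2$.
\end{IEEEproof}

\begin{lemma}[Sharp growth under monotone step-sizes]\label{le:sharp}
Let $\{\alpha(k)\}$ be non-increasing, let the problem belong to $\PP_\sigma$ with $\sigma\ge0$, and put $\Gamma(k):=e^{\sigma^2Q(k)/2}$. There are constants $\delta_1\in(0,1]$ and $C_2\ge1$ with the following property. If $k\ge t\ge k_0$ and $\alpha(j)W(j)\le\delta_1$ for $t\le j<k$, then
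\[
W(k)\le\begin{cases}C_2\,W(t)\,\Gamma(k),&\sigma>0,\\ C_2\,\big(W(t)+Q(k)\big),&\sigma=0.\end{cases}
\]
\end{lemma}

\begin{IEEEproof}
Assume $k>t$, so that $\alpha(t)\le1$. By~\eqref{eq:W}, we can choose $\delta_1$ so that $T(j)\le\delta_0$ for $t\le j<k$. We have $\|S_h\ii\|\le\sigma\|u\ii\|$, $\sum_i\|u\ii\|^2\le(W+C)^2$ and $\|S_g\ii\|\le CW$. Hence
\[
\sum_i\|S\ii\|^2\le\sigma^2W^2+CW\Big(1+\sum_i\|S_g\ii\|\Big).
\]
Insert this in~\eqref{eq:energy} and take square roots, using $\sqrt{a^2+a'}\le a+a'/(2a)$ with $a=e^{\sigma^2\alpha^2/2}W$. With $\rho(j):=\alpha(j)/\Gamma(j+1)$, the result is
\begin{equation}\label{eq:ratio}
\frac{W(j+1)}{\Gamma(j+1)}\le\frac{W(j)}{\Gamma(j)}+C\rho(j)\Big(\alpha(j)+J(j)+\frac{\Delta(j)}{W(j)}\Big).
\end{equation}
By~\eqref{eq:dis} and~\eqref{eq:W},
\[
\frac{\Delta(j)}{W(j)}\le C\beta^{j-t}+C\sum_{l=t}^{j-1}\beta^{j-l}\big(\alpha(l)+J(l)\big).
\]
Let sums now run over $t\le j<k$. The sequence $\rho$ is non-increasing and $\rho(t)\le1$, so $\sum\rho\Delta/W\le C+C\sum\rho(\alpha+J)$. For the same reason, summation by parts in~\eqref{eq:react} gives $\sum\rho J\le C\sum\rho\alpha+\rho(t)\Psi(t)$. Summing~\eqref{eq:ratio}, we arrive at
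\[
\frac{W(k)}{\Gamma(k)}\le W(t)+C+C\sum\frac{\alpha(j)^2}{\Gamma(j+1)}\le W(t)+C+C\int_0^{Q(k)}e^{-\sigma^2q/2}\,dq .
\]
The integral is at most $2/\sigma^2$ if $\sigma>0$, and it equals $Q(k)$ if $\sigma=0$.
\end{IEEEproof}

\subsection{Lower bounds on the multipliers}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:lower}]
Put $\xi:=h(\hat x)/\sigma$, $c_0:=L/\sigma$, $\zeta:=\hat w+c_0\ge4c_0$ and $\varrho:=(\xi^2+\zeta^2)^{1/2}$. A subscript $+$ marks time $k+1$. Success implies $\xi\to0$. As $X^*\subset\operatorname{int}X$, it also implies that all projections are inactive for large $k$. Averaging the updates over the agents then gives
\begin{equation}\label{eq:scalar}
\xi_+=\xi-\alpha\sigma\zeta'\sgn\xi\quad\text{for some }\zeta'\in[\zeta-2c_0,\zeta],\qquad \zeta_+=\zeta+\alpha\sigma|\xi| .
\end{equation}
Since $|\xi_+-\xi|\ge\alpha\sigma\zeta/2$, we have $\alpha\varrho\to0$. Squaring~\eqref{eq:scalar} and using the triangle inequality in the plane,
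\begin{equation}\label{eq:rho}
\varrho_+^2\ge\varrho^2+\sigma^2\alpha^2\big(\xi^2+(\zeta-2c_0)^2\big)\ge\varrho^2\big(1+\sigma^2\alpha^2(1-2c_0/\varrho)^2\big).
\end{equation}
In particular $\varrho_+^2\ge\varrho^2(1+\sigma^2\alpha^2/4)$, so $1/\varrho-1/\varrho_+\ge\sigma^2\alpha^2/(16\varrho)$ for large $k$. Thus $\sum\alpha^2/\varrho<\infty$. Since eventually $\alpha^2\varrho\le1$, also $\sum\alpha^4<\infty$. Taking logarithms in~\eqref{eq:rho} gives
\[
\log\varrho_+^2-\log\varrho^2\ge\sigma^2\alpha^2-4c_0\sigma^2\alpha^2/\varrho-\sigma^4\alpha^4/2 .
\]
The last two terms are summable, so $\liminf_k\varrho(k)e^{-\sigma^2Q(k)/2}>0$. Both conclusions follow, because $\alpha\varrho\to0$ and eventually $\varrho\le2\hat w$.
\end{IEEEproof}

\begin{lemma}[Growth at a corner]\label{le:corner}
Let $\{\alpha(k)\}$ be non-increasing, and consider the problem in $\PP_0$ given by
\[
X\ii=[-1,1]^2,\qquad f\ii(x)=|x_1|+x_2,\qquad g(x)=|x_1|-x_2/2 .
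\]
Let all agents start from one state with $w(k_0)=100$. Let them use $\sgn x_1$ as the subgradient of $|x_1|$, and $\DD[g]^+=0$ wherever $g\le0$. If the run is successful, then~\eqref{eq:third} holds.
\end{lemma}

\begin{IEEEproof}
The point $(0,1/2)$ is a Slater vector and $X^*=\{0\}$. The agents remain identical, so we drop $[i]$. We consider only large $k$, for which the projection is inactive. Put $\xi_k:=|x_1(k)|$, $q_k:=x_2(k)/2$, $g_k:=\xi_k-q_k$ and $\tau_k:=\alpha(k)w(k)$. Call $k$ \emph{active} if $g_k>0$, and let $\theta_k\in\{0,1\}$ indicate this. Then
\begin{equation}\label{eq:corner}
\xi_{k+1}=|\xi_k-\alpha(k)-\theta_k\tau_k|,\qquad \theta_k\tau_k=4(q_{k+1}-q_k)+2\alpha(k),
\end{equation}
and $w(k+1)=w(k)+\alpha(k)[g_k]^+$. In particular, $\theta_k\tau_k\to0$. Call $k$ \emph{regular} if $\alpha(k+1)\ge0.99\,\alpha(k-2)$.

\textbf{Claim 1:} If $k$ is large, active and regular, then $\max\{g_{k-2},g_k,g_{k+1}\}\ge0.4\,\tau_k$.

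Put $\tau_j':=\tau_j+\alpha(j)$. We have $w\ge100$, and the increments of $w$ tend to zero. So for $j\in\{k-2,k-1,k\}$,
\[
\tau_j,\tau_j'\in[0.99\,\tau_k,\,1.03\,\tau_k],\qquad\alpha(j)\le0.02\,\tau_k .
\]
Suppose that $j$ is active and $j-1$ is not. Then $\xi_{j-1}<\alpha(j-1)$, since otherwise $g_j=g_{j-1}-\alpha(j-1)/2<0$. Hence $q_j<\xi_j\le\alpha(j-1)$, and~\eqref{eq:corner} gives
\[
g_{j+1}\ge\tfrac34\tau_j-2\alpha(j-1).
\]
Taking $j=k$ or $j=k-1$ proves the claim unless $k-2$ and $k-1$ are both active. In that remaining case,
\[
\xi_k=\big||\xi_{k-2}-\tau'_{k-2}|-\tau'_{k-1}\big|\le\xi_{k-2}+|\tau'_{k-1}-\tau'_{k-2}|\le\xi_{k-2}+0.04\,\tau_k ,
\]
while $q_k\ge q_{k-2}+(\tau_{k-2}+\tau_{k-1})/4-\alpha(k-2)\ge q_{k-2}+0.47\,\tau_k$. As $g_k>0$, we get $g_{k-2}\ge0.4\,\tau_k$.

\textbf{Claim 2:} $Q(k)\le6\,w(k+1)+O(1)$.

By Claim 1, $\alpha(j)\theta_j\tau_j\le3\big(w(j+2)-w(j-2)\big)$ for large regular $j$. For irregular $j$ we have $\alpha(j)\le100\big(\alpha(j-2)-\alpha(j+1)\big)$. These bounds are summable, and $\theta_j\tau_j$ is bounded. Therefore
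\[
\sum_{j<k}\alpha(j)\theta_j\tau_j\le12\,w(k+1)+O(1).
\]
By the second identity in~\eqref{eq:corner} and summation by parts, the left side equals $2Q(k)+O(1)$. This proves the claim.

There are infinitely many active indices, since otherwise $q_k\to-\infty$. Let $j$ be the last active index with $j\le k$. Then $w(k+1)=w(j+1)$, so $\alpha(k)w(k+1)\le\tau_j+\alpha(j)^2g_j\to0$. Claim 2 now gives~\eqref{eq:third}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:all}}

(a) Condition~\eqref{eq:log} is equivalent to $\alpha(k)e^{cQ(k)}\to0$ for every $c>0$. If it holds, then $T(k)\to0$ by Lemma~\ref{le:crude} and~\eqref{eq:W}, and Proposition~\ref{pr:key} applies. For the converse, apply Proposition~\ref{pr:lower}, for every $\sigma>0$, to identical agents with
\begin{equation}\label{eq:line}
X\ii=[-1,1],\qquad f\ii=0,\qquad h(x)=\sigma x,\qquad L=1,\qquad w\ii(k_0)=3/\sigma .
\end{equation}

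(b) Suppose that this run for~\eqref{eq:line} has bounded multipliers. It is successful by Proposition~\ref{pr:key}, so $Q$ is bounded by Proposition~\ref{pr:lower}.

Conversely, let $Q$ be bounded. By Lemma~\ref{le:crude}, $W$ is bounded and $\sum\alpha\Delta<\infty$. The monotone sequence $\hat w$ has a limit $\tilde w$, and $w\ii\to\tilde w$ by Lemma~\ref{le:dis}. By~\eqref{eq:energy}, the positive increments of $W^2$ are summable, so $W$ converges. This is true for each choice of $x^*$. Hence $\sum_i\|x\ii(k)-x^*\|^2$ converges for every $x^*\in X^*$. Since $D(k)\to0$, along a subsequence all $x\ii$ tend to one $\tilde x\in X^*$. The choice $x^*=\tilde x$ shows that the whole sequences do.

For $y\in X$, summing~\eqref{eq:primal} over $i$ now gives
\[
\sum_i\|x\ii(k+1)-y\|^2\le\sum_i\|x\ii(k)-y\|^2-2\alpha(k)\big(\HH(\tilde x,\tilde w)-\HH(y,\tilde w)+o(1)\big).
\]
As $\sum\alpha=\infty$, this forces $\HH(\tilde x,\tilde w)\le\HH(y,\tilde w)$. The other saddle inequality holds because $\phi(\tilde x)=0$.\hfill$\blacksquare$

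\subsection{Proof of Theorem~\ref{th:sigma}}

Assume~\eqref{eq:sigma}. A bound $\Lambda$ on the initial multipliers gives a bound $W(k_0)\le W_0$ that is independent of $k_0$. Choose $k_1$ such that $C_2W_0\alpha(k)\Gamma(k)\le\delta_1$ for all $k\ge k_1$, and let $k_0\ge k_1$. By induction on $k$, Lemma~\ref{le:sharp} with $t=k_0$ shows that $W(k)\le C_2W_0\Gamma(k)$ and $\alpha(k)W(k)\le\delta_1$ for all $k\ge k_0$. Thus $T(k)\to0$, and the run is successful by Proposition~\ref{pr:key}.

Necessity follows from Proposition~\ref{pr:lower} applied to~\eqref{eq:line}, where the initial multiplier does not depend on $k_0$.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:ineq}}

Assume~\eqref{eq:third}, and suppose that a run has a time $t\ge k_0$ with
\begin{equation}\label{eq:entry}
C_2\Big(\alpha(t)W(t)+\sup_{k\ge t}\alpha(k)Q(k)\Big)\le\delta_1 .
\end{equation}
Since $\alpha$ is non-increasing, induction with Lemma~\ref{le:sharp} gives $W(k)\le C_2(W(t)+Q(k))$ and $\alpha(k)W(k)\le\delta_1$ for all $k\ge t$. So $T(k)\to0$, and the run is successful. For bounded initial multipliers and large $k_0$, condition~\eqref{eq:entry} holds at $t=k_0$. If $\liminf\alpha(k)s(k)=0$, then by the last bound in~\eqref{eq:W} it holds at some time in every run. This proves sufficiency in (a) and (b).

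Lemma~\ref{le:corner} shows that~\eqref{eq:third} is necessary in both parts. Finally, let $\liminf\alpha(k)s(k)>0$. With $s(-1):=0$, some $\Lambda>0$ satisfies $\Lambda^2\alpha(k)(1+s(k-1))\ge4$ for all $k\ge0$. Take $X\ii=[-2,2]$, $f\ii=0$ and $g(x)=\Lambda(|x|-1)$. Start all agents at $x(0)=2$ and $w(0)=\Lambda$. By induction, $w(k)=\Lambda(1+s(k-1))$, every subgradient step has length at least $4$, and $x(k)=2(-1)^k$. Since $X^*=[-1,1]$, the run fails.\hfill$\blacksquare$

\section{Discussion}

\subsection{Power-law step-sizes}

\begin{corollary}[Critical exponents]
For $\alpha(k)=c(k+1)^{-p}$ with $c>0$ and $0<p\le1$, the necessary and sufficient conditions are as follows.
\begin{center}
\begin{tabular}{l|c|c}
class & admissible & eventually admissible\\\hline
$\PP$ & $p>1/2$ & $p>1/2$\\
$\PP_\sigma$, $\sigma>0$ & $p>1/2$ & $p>1/2$, or $p=1/2$ and $c\sigma<1$\\
$\PP_0$ & $p>1/2$ & $p>1/3$
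\end{tabular}
\end{center}
\end{corollary}

\begin{IEEEproof}
The sum $Q(k)$ is bounded for $p>1/2$, equals $c^2\log k+O(1)$ for $p=1/2$, and has order $k^{1-2p}$ for $p<1/2$. Also, $\liminf\alpha(k)s(k)>0$ for $p\le1/2$. Apply the three theorems and the inclusions $\PP_0\subset\PP_\sigma\subset\PP$.
\end{IEEEproof}

\subsection{Capped and prescribed penalty weights}

A small change to the algorithm removes every restriction beyond Assumption~\ref{as:step}.

\begin{corollary}[Modified weights]
Let $\kappa(k)>0$ and $\kappa(k)\to\infty$.

(a) Replace $u\ii_\ell(k)$ in~\eqref{eq:S} by $\min\{u\ii_\ell(k),\kappa(k)\}$. If $\alpha(k)\kappa(k)\to0$, then every run on every problem of $\PP$ is successful.

(b) Replace it by $\kappa(k)$ instead. Then every run on every problem of $\PP$ is successful if and only if $\alpha(k)\kappa(k)\to0$.
\end{corollary}

\begin{IEEEproof}
In both cases $\alpha\kappa\to0$ gives $T\to0$. Lemmas~\ref{le:dis}--\ref{le:react} hold for any non-negative weights in~\eqref{eq:S}. Proposition~\ref{pr:key} needs in addition only its Claim 1, with $\chi$ defined by these weights. Once $\kappa(k)\ge M$, the term $\chi(k)$ is as before in (a) and is zero in (b). For necessity in (b), a successful run for~\eqref{eq:line} that uses $\sgn$ eventually has $|x(k+1)-x(k)|=\sigma\alpha(k)\kappa(k)$.
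\end{IEEEproof}

\section{An example}

The numerical example for the DPPDS algorithm in~\cite{ZM} has five quadratic objectives, $X=[-5,5]^5$, and the single constraint $x_1+\dots+x_5=5$. Its solution $(1,\dots,1)$ is interior, and $\|A\|=\sqrt5$. Our results describe its behavior without simulation. Take weights $1/5$, steps $c/\sqrt{k+1}$, and initial multipliers and subgradients as in Proposition~\ref{pr:lower}.

If $c\ge1/\sqrt5$, the run fails, however late it starts. This includes the standard choice $c=1$. If $c<1/\sqrt5$, a run that starts late enough converges to the solution. By Theorem~\ref{th:sigma} and Proposition~\ref{pr:lower}, its multipliers grow with exact order $k^{5c^2/2}$. They do so although the unconstrained minimizer is feasible, so that zero is an optimal multiplier. By~\eqref{eq:scalar}, the violation $|h(\hat x(k))|$ is then at least a constant times $k^{(5c^2-1)/2}$ at one of every two consecutive large times.

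\section{Conclusion}

The multipliers of the DPPDS algorithm are driven by the sum $Q$ of the squared step-sizes. In the stable regime, their worst-case growth is $e^{\|A\|^2Q/2}$ with equality constraints and $Q$ without them. The exact conditions say that the step-size times this growth must vanish. Our results have three limits. For steps that are not square summable, we prove consensus and convergence to the optimal set, and make no claim of a single limit when the solution is not unique. Theorems~\ref{th:sigma} and~\ref{th:ineq} assume monotone steps. For a fixed $\sigma>0$, we have characterized admissibility from all initial states only for power laws.

\section{Appendix}

Under Assumption~\ref{as:net}, the entries of a product of $l$ consecutive weight matrices differ from $1/N$ by at most a constant times $\beta^l$, for some $\beta\in(0,1)$ \cite[Prop.~1]{NO}. Unrolling the recursion gives the following standard estimate; see also~\cite{NOP}.

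\begin{proposition}[Perturbed averaging]\label{pr:cons}
There are $\gamma>0$ and $\beta\in(0,1)$, depending only on the network, with the following property. If $\zeta\ii(k+1)=\sum_ja^i_j(k)\zeta^{[j]}(k)+\xi\ii(k)$ for $k\ge t$, and $\hat\zeta$ is the network average, then
\[
\max_i\|\zeta\ii(k)-\hat\zeta(k)\|\le\gamma\beta^{k-t}\sum_i\|\zeta\ii(t)\|+\gamma\sum_{j=t}^{k-1}\beta^{k-j}\sum_i\|\xi\ii(j)\| .
\]
\end{proposition}

\begin{thebibliography}{99}

\bibitem{AHU} K.~J. Arrow, L.~Hurwicz, and H.~Uzawa. {\em Studies in Linear and Nonlinear Programming}. Stanford University Press, 1958.

\bibitem{BL} M.~Badiei Khuzani and N.~Li. Distributed regularized primal-dual method: Convergence analysis and trade-offs. arXiv:1609.08262, 2016.

\bibitem{Bert} D.~P. Bertsekas. {\em Convex Optimization Theory}. Athena Scientific, 2009.

\bibitem{CNS} T.-H. Chang, A.~Nedi\'c, and A.~Scaglione. Distributed constrained optimization by consensus-based primal-dual perturbation method. {\em IEEE Transactions on Automatic Control}, 59(6):1524--1538, 2014.

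\bibitem{DG} J.~Derezi\'nski and C.~G\'erard. {\em Scattering Theory of Classical and Quantum $N$-Particle Systems}. Springer, 1997.

\bibitem{Graf} G.~M. Graf. Asymptotic completeness for $N$-body short-range quantum systems: a new proof. {\em Communications in Mathematical Physics}, 132:73--101, 1990.

\bibitem{LQX} S.~Liu, Z.~Qiu, and L.~Xie. Convergence rate analysis of distributed optimization with projected subgradient algorithm. {\em Automatica}, 83:162--169, 2017.

\bibitem{MT} M.~R. Metel and A.~Takeda. Primal-dual subgradient method for constrained convex optimization problems. arXiv:2009.12769, 2020.

\bibitem{NO} A.~Nedi\'c and A.~Ozdaglar. Distributed subgradient methods for multi-agent optimization. {\em IEEE Transactions on Automatic Control}, 54(1):48--61, 2009.

\bibitem{NOsaddle} A.~Nedi\'c and A.~Ozdaglar. Subgradient methods for saddle-point problems. {\em Journal of Optimization Theory and Applications}, 142(1):205--228, 2009.

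\bibitem{NOP} A.~Nedi\'c, A.~Ozdaglar, and P.~A. Parrilo. Constrained consensus and optimization in multi-agent networks. {\em IEEE Transactions on Automatic Control}, 55(4):922--938, 2010.

\bibitem{TZWA} T.~Tatarenko, J.~Zimmermann, V.~Willert, and J.~Adamy. Penalized push-sum algorithm for constrained distributed optimization with application to energy management in smart grid. arXiv:1905.11104, 2019.

\bibitem{WR} P.~Wang and W.~Ren. Distributed subgradient-based multi-agent optimization with more general step sizes. arXiv:1602.00048, 2016.

\bibitem{YHX} D.~Yuan, D.~W.~C. Ho, and S.~Xu. Regularized primal-dual subgradient method for distributed constrained optimization. {\em IEEE Transactions on Cybernetics}, 46(9):2109--2118, 2016.

\bibitem{ZM} M.~Zhu and S.~Mart\'inez. On distributed convex optimization under inequality and equality constraints via primal-dual subgradient methods. arXiv:1001.2612, 2010. Journal version: {\em IEEE Transactions on Automatic Control}, 57(1):151--164, 2012.

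\end{thebibliography}

\end{document}
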